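# Chained Regression Imputation Always Converges If and Only If the Penalty Is a Shared Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained regression is a standard way to complete a data table. Each column is regressed on the others, its missing entries are replaced by the predictions, and the sweep is repeated. It has not been known which regression methods make this iteration converge on every finite table. We settle the question for least squares with convex penalties. With at least four columns, convergence always holds if and only if every regression is a ridge regression and each predictor has the same positive weight in all of them. The lasso, the elastic net, unequal ridge penalties and evidence-tuned ridge can diverge exponentially fast, and ordinary least squares can also diverge. For the shared ridge, we prove a finite-time bound and a sharp threshold for uniqueness of the fixed point. We also show that a decreasing penalty recovers a low-rank table under a tolerance to missing entries that is optimal up to a constant.

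## 1 Introduction

Most learning methods need a complete table, and many tables have missing entries. One of the most widely used remedies is imputation by chained equations (Raghunathan et al., 2001; van Buuren and Groothuis-Oudshoorn, 2011). Its deterministic form fills each gap with a regression prediction and descends from Buck (1960). This form underlies missForest (Stekhoven and Bühlmann, 2012), HyperImpute (Jarrett et al., 2022) and the default mode of scikit-learn's `IterativeImputer`.

The convergence of this procedure is poorly understood. Each regression is fitted separately and then applied to rows outside its training set. Its predictions become inputs to the other regressions, so errors can circulate and grow. Regularization is the natural safeguard, and both ridge and lasso are in common use (Deng et al., 2016). This raises a basic question: *which regularized regressions make chained imputation converge, whatever the table and the pattern of missing entries?*

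We answer this question for finite convex penalties that are minimized at zero. The answer depends on the form of the penalty and not on its strength. An arbitrarily weak ridge penalty suffices if it is shared among the regressions, and every other penalty fails on some table.

### 1.1 Related works

**Convergence of chained equations.** Existing theory mainly treats the version that samples its imputations. Liu et al. (2014) compare its stationary law with a Bayesian posterior in large samples, and Zhu and Raghunathan (2015) give asymptotic sufficient conditions for convergence. Hughes et al. (2014) and Cai et al. (2023) give conditions under which the procedure samples from a joint model. Li et al. (2012) give cautionary examples with incompatible conditional distributions. A recent preprint (arXiv:2612.49031) proves entropy monotonicity and gives sufficient conditions for convergence at the population level. To our knowledge, no earlier result characterizes the regression methods that converge on every finite table.

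**Log-determinants and low-rank recovery.** The logarithm of our potential function is the log-determinant surrogate for rank (Fazel et al., 2003; Mohan and Fazel, 2012). Its connection with ridge regression is the deterministic counterpart of the known compatibility between normal linear regressions and a normal–inverse-Wishart model (Hughes et al., 2014; Cai et al., 2023). To pass from descent to convergence, we use the argument of Absil et al. (2005). Dedicated methods recover low-rank matrices under deterministic corruption patterns (Hsu et al., 2011; Netrapalli et al., 2014). Our recovery proof borrows from the latter paper the idea of an entrywise induction along a geometric schedule.

### 1.2 Contributions

1. We characterize the convex penalties for which chained regression always converges (Theorem 4.2). The principal part is necessity. We also prove divergence when the ridge parameter is tuned by evidence maximization (Proposition 4.5).
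2. For the shared ridge, we give a polynomial bound on the number of sweeps and the sharp threshold for uniqueness of the fixed point (Theorems 3.2 and 3.3).
3. We prove that chained ridge regression with a decreasing penalty recovers a low-rank table at a linear rate, without knowing its rank (Theorem 5.1).

## 2 Preliminaries and notations

**Incomplete tables.** A table has $n$ rows and $p$ columns. Column $j$ is observed on a nonempty set of rows $O_j$. The matrix $Y$ contains the observed entries and has zeros elsewhere. A *completion* is a matrix $X$ that agrees with $Y$ on the observed entries. We make no probabilistic assumption on the entries or on the sets $O_j$.

**Notations.** We write $x_j$ and $y_j$ for the $j$-th columns of $X$ and $Y$, and $X_{-j}$ for $X$ without column $j$. Coefficients of regression $j$ are indexed by $k\ne j$. An index set used as a subscript selects rows. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

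**Assumption 2.1.** Each penalty $R_j:\mathbb R^{p-1}\to[0,\infty)$ is convex, satisfies $R_j(0)=0$, and is fixed independently of the table.

The assumption covers ordinary least squares, ridge, lasso, elastic net and group lasso. Different columns may use different penalties.

**Algorithm 1: Chained regression.** Start from a completion $X^0$. To obtain $X^{t+1}$ from $X^t$, visit the incomplete columns $j$ in increasing order. Using the current completion $X$:

1. Compute
$$\beta\in\arg\min_{\beta}\ \frac12\sum_{i\in O_j}\Big(X_{ij}-\sum_{k\ne j}\beta_kX_{ik}\Big)^2+R_j(\beta).$$
2. Set $X_{ij}\leftarrow\sum_{k\ne j}\beta_kX_{ik}$ for every $i\notin O_j$.

We call $X^0=Y$ the *zero initialization*. Ties may be broken by any rule, since all regressions in our counterexamples have unique solutions.

**Definition 2.2.** The penalties form a *shared ridge* if there are $\lambda_1,\dots,\lambda_p>0$ such that
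$$R_j(\beta)=\frac12\sum_{k\ne j}\lambda_k\beta_k^2\qquad\text{for every }j.\tag{1}$$

## 3 Chained regression with a shared ridge

Dividing column $k$ by $\sqrt{\lambda_k}$ reduces (1) to the case $\lambda_1=\dots=\lambda_p=1$. In this normalization, define
$$D(X)=\det(I+X^\top X),$$
viewed as a polynomial in the missing entries.

**Lemma 3.1.** Let all $\lambda_k=1$. The update $X\mapsto X^+$ of column $j$ minimizes $D$ over the missing entries of that column. With $K=I+X_{-j}X_{-j}^\top$ and $h=x_j-x_j^+$,
$$D(X)-D(X^+)=\det(K)\,h^\top K^{-1}h\ \ge\ \|h\|^2.\tag{2}$$

This descent property gives convergence and a bound on the relative change per sweep.

**Theorem 3.2.** Let all $\lambda_k=1$. For every table and initialization, $X^t$ converges to a fixed point of Algorithm 1. Moreover, let $B=1+\max_j\|y_j\|^2$ and $\epsilon\in(0,1]$. For every positive integer $T\ge 8B\epsilon^{-2}\log D(X^0)$, some $t<T$ satisfies
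$$\|X^{t+1}-X^t\|_F\le\epsilon\sqrt{1+\|X^t\|^2}.$$

For the zero initialization, Hadamard's inequality gives $\log D(X^0)\le p\log B$. The theorem allows $p>n$ and does not require any complete row. The limit may depend on the initialization, and the next result determines how much regularization rules this out.

**Theorem 3.3.** Let all $\lambda_k=\lambda$. If $\lambda>\frac12\|Y\|_F^2$, the fixed point is unique. For every ratio $\lambda/\|Y\|_F^2\in(0,\frac12)$, some table has at least three fixed points.

The proofs for this section are in Appendix B.

## 4 Main theoretical result

We first give a test that produces a divergent table from subgradients of the penalties. We then determine which penalties escape it.

### 4.1 An instability test

For $v\in\mathbb R^p$ with $v_j\ne0$, define
$$N_j(v)=v_j^2\,R_j(-v_{-j}/v_j).$$
Let $S$ be the Gram matrix of the training rows of regression $j$. Under the substitution $\beta=-v_{-j}/v_j$, that regression becomes
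$$\text{minimize }\ \tfrac12v^\top Sv+N_j(v)\ \text{ with }v_j\text{ fixed at any nonzero value}.\tag{3}$$
It then imputes entry $j$ of a row $x$ by solving $\langle v,x\rangle=0$.

Let $\partial N_j(v)$ be the subdifferential with respect to $v_{-j}$, embedded in $\mathbb R^p$ with $j$-th coordinate zero. It satisfies $\partial N_j(sv)=s\,\partial N_j(v)$ for every $s\ne0$.

**Proposition 4.1.** Let $J\subset\{1,\dots,p\}$ with $2\le|J|<p$. Let $V$ have columns $v^j\in\mathbb R^p$, $j\in J$. Suppose that $Q=V_J$ is symmetric and positive semidefinite, has positive diagonal, and has a one-dimensional kernel spanned by $c$. Let $\Gamma$ have columns $g^j\in\partial N_j(v^j)$. If
$$\langle Vc,\Gamma c\rangle<0,\tag{4}$$
then there is a table with $p+1$ rows and $|J|$ missing entries on which $\|X^t\|_F$ grows exponentially from the zero initialization.

The proof is in Appendix C. Applied to pairs of columns, the test forces the penalties to agree with one another. Applied to triples, it forces their gradients to be linear.

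### 4.2 Characterization of convergent penalties

**Theorem 4.2.** Let $p\ge4$ and let Assumption 2.1 hold. The following are equivalent.

- (a) Algorithm 1 converges for every table and initialization.
- (b) Its iterates are bounded for every table and initialization.
- (c) The penalties form a shared ridge.

Moreover, suppose that (1) fails even when zero weights are allowed. Then the iterates diverge exponentially from the zero initialization on a table with $p+1$ rows and at most three missing entries.

The proof is in Appendix D. Table 1 compares the result with earlier guarantees.

**Remark 4.3.** The theorem also holds when every regression has an unpenalized intercept. The exponential divergence then occurs from initialization by column means. See Appendix D.2.

**Remark 4.4.** The divergence in Proposition 4.1 persists almost surely if independent centered Gaussian noise of fixed variance is added to each prediction. See the end of Appendix C.

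*Table 1: Guarantees for chained imputation.*

| | Imputations | Setting | Type of condition |
|---|---|---|---|
| Liu et al. (2014) | sampled | large sample | sufficient |
| Hughes et al. (2014) | sampled | finite table | sufficient |
| Zhu and Raghunathan (2015) | sampled | large sample | sufficient |
| arXiv:2612.49031 | sampled | population | sufficient |
| This work | predicted | every finite table | necessary and sufficient |

### 4.3 Evidence-tuned ridge regression

The default regressor of `IterativeImputer` chooses its ridge parameter from the data by the evidence method (MacKay, 1992). We study the exact form of this method, without hyperpriors or a stopping tolerance. For a response $y\in\mathbb R^m$ and design $A$, it selects $\lambda\in(0,\infty]$ to minimize
$$\log\det(I+A^\top A/\lambda)+m\log\min_\beta\big\{\|y-A\beta\|^2+\lambda\|\beta\|^2\big\}.\tag{5}$$

**Proposition 4.5.** For every $m\ge3$, there is a three-column table with $m$ complete rows and one incomplete row on which chained ridge regression, tuned by (5), diverges exponentially from the zero initialization.

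The proof is in Appendix E.

## 5 Recovery with a decreasing penalty

Convergence alone does not imply accuracy. We now show that the shared ridge recovers a low-rank table when its weight decreases between sweeps.

Let $M=U\Sigma W^\top$ be a compact singular value decomposition. Let $a_i$ and $b_j$ be upper bounds on the norms of row $i$ of $U$ and row $j$ of $W$. The observed entries are those of $M+E$, where $E$ is zero on the missing entries. Suppose that
$$\|E\|\le\delta,\qquad \|E_{i\cdot}\|\le\delta a_i,\qquad\|E_{\cdot j}\|\le\delta b_j\quad\text{for all }i,j.$$
We measure the amount of missing data by
$$\theta=\max\Big\{\max_j\sum_{i\notin O_j}a_i^2,\ \ \max_i\sum_{j:\,i\notin O_j}b_j^2\Big\}.$$

**Theorem 5.1.** Suppose $\theta\le1/20$. Choose a positive $\bar\sigma\ge\|M\|$ and set $\epsilon_t=\max\{2^{-t}\bar\sigma,100\delta\}$. Start from the zero initialization, and use $\lambda_k=\epsilon_t^2/100$ for all $k$ in the sweep from $X^t$ to $X^{t+1}$. Then every missing entry satisfies
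$$|X^t_{ij}-M_{ij}|\le\epsilon_t\,a_ib_j\qquad\text{for all }t\ge0.$$

The proof is in Appendix F.

**Remark 5.2.** For a $\mu$-incoherent matrix of rank $r$, take $a_i^2=\mu r/n$ and $b_j^2=\mu r/p$. The theorem allows any pattern that removes at most a $1/(20\mu r)$ fraction of each row and column, even one chosen after seeing $M$. This is the order tolerated by dedicated methods (Hsu et al., 2011; Netrapalli et al., 2014).

**Remark 5.3.** No method can tolerate $\theta=1/2$. The rank-one matrices $\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ give the same data when their off-diagonal entries are missing.

## 6 Examples

The following three-column examples can be checked by hand. Both use the zero initialization.

**Example 6.1 (lasso).** Let $R_j(\beta)=10\|\beta\|_1$. Take complete rows with Gram matrix
$$S=\begin{pmatrix}40000&4010&-2050\\4010&415&-215\\-2050&-215&112\end{pmatrix},$$
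whose leading minors are $40000$, $519900$ and $6300$. Add the row $(?,?,1)$.

Regression 1 has coefficients $(20,20)$, since the inner products of its residual with the predictors are $(10,10)$. Regression 2 has coefficients $(1/10,0)$, with inner products $(10,-10)$. The second imputed entry obeys $u_{t+1}=2u_t+2$, so $u_t=2^{t+1}-2$.

**Example 6.2 (ordinary least squares).** Take the rows
$$(?,1,0),\qquad(1,?,-1),\qquad(1,0,0),\qquad(0,1,1),$$
and call the missing entries $u$ and $w$. The updates are $u\leftarrow1/(w+1)$ and $w\leftarrow u/(1+u^2)-1$. Hence $u_1=1$ and $u_{t+1}=u_t+1/u_t$, which gives $u_t^2\ge2t-1$.

By Theorem 3.2, every shared ridge converges on both tables.

## 7 Conclusion

Among finite convex penalties minimized at zero, the shared ridge is the only one for which chained least squares converges on every table with a given number $p\ge4$ of columns. It also gives a finite-time guarantee and, with a decreasing weight, recovers low-rank tables. The characterization is a worst-case statement. It does not cover nonlinear regressors, hard constraints on coefficients, or procedures that sample their coefficients.

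# Appendices

## A Auxiliary preliminaries

We use three standard facts.

**(A1) Subdifferentials** (Rockafellar, 1970, Sections 23–24). The subdifferential of a finite convex function on $\mathbb R^d$ is nonempty, compact and convex at each point. It is locally bounded and has a closed graph. The $k$-th partial derivative exists exactly when all subgradients have the same $k$-th coordinate. These properties pass to $\partial N_j$ on $\{v_j\ne0\}$. In particular, for $k\ne j$, the derivative $\partial_kN_j$ is continuous on the set where it exists.

**(A2) Łojasiewicz inequality** (see Absil et al., 2005). If $f$ is real analytic near $\bar x$, there are $\nu\in(0,1)$ and $C>0$ such that $|f(x)-f(\bar x)|^{1-\nu}\le C\|\nabla f(x)\|$ near $\bar x$.

**(A3) Mountain pass theorem** (Struwe, 2008, Theorem II.1.1). A coercive $C^1$ function on $\mathbb R^d$ with two distinct strict local minimizers has a critical point that is not a local minimizer.

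## B Proofs for the shared ridge

### B.1 Proof of Lemma 3.1

The matrix determinant lemma and the ridge identity give
$$D(X)=\det(K)\,(1+x_j^\top K^{-1}x_j),\qquad x_j^\top K^{-1}x_j=\min_\beta\big\{\|x_j-X_{-j}\beta\|^2+\|\beta\|^2\big\}.$$
Minimize the last expression jointly over $\beta$ and the missing entries of $x_j$. For fixed $\beta$, the best missing entries equal their predictions. What remains is the regression in Algorithm 1.

Optimality gives $h^\top K^{-1}x_j^+=0$, which proves the equality in (2). The inequality follows because $K\succeq I$ implies $\det(K)K^{-1}\succeq I$. ∎

Since $D$ is a strictly convex quadratic in each column, the fixed points are exactly the critical points of $D$.

### B.2 Proof of Theorem 3.2

Write $D_t=D(X^t)$ and $s_t=\|X^{t+1}-X^t\|_F$. Lemma 3.1 gives $D_t-D_{t+1}\ge s_t^2$. Also $D(X)\ge1+\|X\|_F^2$, so the iterates are bounded.

Just after column $j$ is updated, the gradient of $D$ in that column vanishes. This intermediate completion is within distance $s_t$ of $X^t$. Since $\nabla D$ is Lipschitz on bounded sets, $\|\nabla D(X^t)\|\le C_1s_t$ for some constant $C_1$.

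If some $s_t=0$, the sequence is constant from then on. Otherwise put $d_t=D_t-\lim_{t'}D_{t'}>0$. The limit points form a compact set on which $D$ is constant. Covering it by finitely many neighborhoods from (A2) gives $d_t^{1-\nu}\le C_2s_t$ for some $\nu\in(0,1)$ and all large $t$. By concavity,
$$d_t^\nu-d_{t+1}^\nu\ge\nu d_t^{\nu-1}(d_t-d_{t+1})\ge(\nu/C_2)s_t.$$
Thus $\sum_ts_t<\infty$, and $X^t$ converges to a critical point.

For the finite-time bound, let $\rho_t=\sqrt{1+\|X^t\|^2}$. Throughout the sweep, $\|K\|\le(\rho_t+s_t)^2$. Optimality of $x_j^+$ gives $1+(x_j^+)^\top K^{-1}x_j^+\le1+\|y_j\|^2\le B$. Hence
$$\frac{D(X)}{D(X^+)}-1\ge\frac{\|h\|^2}{B(\rho_t+s_t)^2}.$$
Sum over the columns, using $\sum_j(r_j-1)\le\prod_jr_j-1$ for $r_j\ge1$:
$$s_t^2\le B(\rho_t+s_t)^2(D_t/D_{t+1}-1).$$
Since $D_T\ge1$, some $t<T$ has $\log(D_t/D_{t+1})\le\epsilon^2/(8B)$. As $e^x-1\le2x$ on $[0,1]$, we get $s_t\le\epsilon(\rho_t+s_t)/2$. Therefore $s_t\le\epsilon\rho_t$. ∎

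### B.3 Proof of Theorem 3.3

Rescale so that $\lambda=1$, and suppose $\|Y\|_F^2<2$. Add observed zero rows and columns so that the table is square of size at least two. This does not change $D$. By (A3), it suffices to show that $F=\frac12\log D$ has a positive definite Hessian at every critical point $X$. This is immediate if $X=0$, so assume $X\ne0$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$. Put $w_i=\sigma_i^2/(1+\sigma_i^2)$ and $\omega=\sum_iw_i$. The full gradient $G=X(I+X^\top X)^{-1}$ vanishes on the missing entries. Thus $\omega=\langle G,X\rangle=\langle G,Y\rangle$, while $\|G\|_F^2=\omega-\sum_iw_i^2$. Cauchy–Schwarz gives $\omega^2<2\|G\|_F^2$, that is,
$$(\omega-1)^2+2\sum_iw_i^2<1.\tag{6}$$
In particular, $w_i+w_k<1$ for $i\ne k$, which is equivalent to $\sigma_i\sigma_k<1$.

Take $H\ne0$ supported on the missing entries and express it in the singular bases of $X$. Differentiation gives
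$$\nabla^2F(X)[H,H]=\sum_{i,k}(1-w_i)(1-w_k)\big(H_{ik}^2-\sigma_i\sigma_kH_{ik}H_{ki}\big).$$
The off-diagonal part is positive definite. With $\xi_i=\sqrt{1-w_i}\,H_{ii}$, the diagonal part is $\sum_i(1-2w_i)\xi_i^2$. This settles the case $w_1<1/2$.

Otherwise set $a=2w_1-1\ge0$ and $b=1-2w_2>a$. The identity $\langle G,H\rangle=0$ reads $\sum_i\sqrt{w_i}\,\xi_i=0$. Hence $w_1\xi_1^2\le(\omega-w_1)\sum_{i\ge2}\xi_i^2$, and the diagonal part is at least
$$\Big(b-\frac{a(\omega-w_1)}{w_1}\Big)\sum_{i\ge2}\xi_i^2=\frac{b-a+a^2+ab-2a(\omega-1)}{2w_1}\sum_{i\ge2}\xi_i^2.$$
By (6), $(\omega-1)^2<b-a$. Therefore $2a(\omega-1)\le a^2+(\omega-1)^2<a^2+b-a$, and the coefficient is positive. If $\xi_i=0$ for all $i\ge2$, then $\xi_1=0$ as well. So the Hessian is positive definite.

For sharpness, take a $2\times2$ table with both diagonal entries equal to $z>1$ and missing off-diagonal entries $u,w$. Then
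$$D=1+2z^2+u^2+w^2+(z^2-uw)^2.$$
It has critical points $u=w=0$ and $u=w=\pm\sqrt{z^2-1}$. The ratio $\lambda/\|Y\|_F^2=1/(2z^2)$ takes every value in $(0,\frac12)$. ∎

## C Proof of Proposition 4.1

Normalize $\|c\|=1$, and let $\bar J$ be the complement of $J$. Since $V_Jc=0$, condition (4) says that $w=V_{\bar J}c$ satisfies $\langle w,\Gamma_{\bar J}c\rangle<0$. Choose $\eta>0$ so small that
$$A=\eta V_{\bar J}+\Gamma_{\bar J}\qquad\text{satisfies}\qquad\langle Ac,w\rangle<0.$$
For $\epsilon>0$, let $Q_\epsilon=Q+\epsilon^2I$. Define a positive definite matrix $S_\epsilon$ by
$$v^\top S_\epsilon v=\eta\|v_{\bar J}\|^2+\epsilon^{-1}r^\top Q_\epsilon^{-1}r,\qquad r=v_J-\epsilon A^\top v_{\bar J}.$$

The table consists of the $p$ rows of $S_\epsilon^{1/2}$ and one row $x$ whose entries in $J$ are missing. Every regression is trained on the complete rows only. Its solution is therefore unique and is the same in every sweep.

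Let $v^{j,\epsilon}$ solve (3) with $j$-th coordinate $q_j=(Q_\epsilon)_{jj}$, and let $V^\epsilon$ have these columns.

**Step 1: $V^\epsilon\to V$ as $\epsilon\to0$.** Let $A_j$ be column $j$ of $A$, and write $z=v_{\bar J}$. When $v_j=q_j$, there is a unique decomposition
$$r=(1-\epsilon A_j^\top z/q_j)\,Q_\epsilon e_j+r',\qquad r'_j=0.$$
Up to the constant $q_j/(2\epsilon)$, the objective (3) equals
$$\frac\eta2\|z\|^2-A_j^\top z+\frac{\epsilon(A_j^\top z)^2}{2q_j}+\frac{r'^\top Q_\epsilon^{-1}r'}{2\epsilon}+N_j(v).$$
The last three terms are nonnegative. Comparison with the choice $z=v^j_{\bar J}$, $r'=0$ shows that the optimal $z$ stays bounded and that $r'\to0$. Hence $v^{j,\epsilon}_J\to Qe_j$.

The same comparison shows that every limit point $\bar z$ satisfies $\psi(\bar z)\le\psi(v^j_{\bar J})$, where
$$\psi(z)=\tfrac\eta2\|z\|^2-A_j^\top z+N_j(Qe_j,z).$$
By the definition of $A$, we have $0\in\partial\psi(v^j_{\bar J})$. Since $\psi$ is strictly convex, $\bar z=v^j_{\bar J}$.

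**Step 2: $\det V^\epsilon_J<0$ for small $\epsilon$.** We have $(S_\epsilon v)_J=\epsilon^{-1}Q_\epsilon^{-1}r$. At $v^{j,\epsilon}$, optimality and (A1) show that every coordinate of this vector other than the $j$-th stays bounded. The corresponding coordinates of $Q_\epsilon^{-1}r$ therefore tend to zero. Since $r_j\to Q_{jj}>0$, its $j$-th coordinate tends to one.

Thus $V^\epsilon_J=Q_\epsilon F_\epsilon+\epsilon A^\top V^\epsilon_{\bar J}$ with $F_\epsilon\to I$, and so
$$V^\epsilon_JF_\epsilon^{-1}=Q+\epsilon A^\top V_{\bar J}+o(\epsilon).$$
The adjugate of $Q$ is $\pi_Q\,cc^\top$, where $\pi_Q>0$ is the product of its nonzero eigenvalues. The determinant of the right side is therefore $\epsilon\pi_Q\langle Ac,w\rangle+o(\epsilon)$, which is negative for small $\epsilon$.

**Step 3: the incomplete row diverges.** Split $(V_J^\epsilon)^\top=L+U$, where $L$ is lower triangular and $U$ is strictly upper triangular. A sweep is the Gauss–Seidel step
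$$Lx_J^{t+1}+Ux_J^t=-(V^\epsilon_{\bar J})^\top x_{\bar J}.$$
The polynomial $\det(\zeta L+U)$ is negative at $\zeta=1$. It is positive for large $\zeta$, because $L$ has positive diagonal. Hence there are $\zeta>1$ and a real unit vector $y$ with $y^\top(\zeta L+U)=0$.

We claim that $V^\epsilon_{\bar J}y\ne0$ for small $\epsilon$. The matrices $L$ converge to the lower triangular part $L_0$ of $Q$, which is invertible, so $\zeta$ stays bounded. Any limit point $(\zeta_0,y_0)$ satisfies
$$(\zeta_0-1)\,y_0^\top L_0y_0+y_0^\top Qy_0=0.$$
Here $\zeta_0\ge1$ and $y_0^\top L_0y_0=\frac12y_0^\top(Q+\operatorname{diag}Q)y_0>0$. Thus $y_0=\pm c$, and $V_{\bar J}y_0=\pm w\ne0$. This proves the claim.

Fix such an $\epsilon$, and choose the observed entries $x_{\bar J}=-V^\epsilon_{\bar J}y$. Then $\xi_t=y^\top Lx_J^t$ satisfies
$$\xi_{t+1}=\zeta\xi_t+\|V^\epsilon_{\bar J}y\|^2,\qquad\xi_0=0.$$
It grows exponentially. ∎

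For Remark 4.4, the noise adds i.i.d. centered Gaussian terms to this recursion. Then $\zeta^{-t}\xi_t$ converges almost surely to a Gaussian variable with positive mean, which is almost surely nonzero.

## D Proof of the characterization

### D.1 Proof of Theorem 4.2

Theorem 3.2 gives (c)⇒(a), and (a)⇒(b) is immediate.

If (4) holds for some choice with $|J|\le3$, Proposition 4.1 gives exponential divergence. Suppose instead that
$$\langle Vc,\Gamma c\rangle\ge0\quad\text{for all admissible choices with }|J|\in\{2,3\}.\tag{7}$$
Steps 1–4 show that (1) then holds with nonnegative weights. Step 5 shows that (b) excludes zero weights. Together they prove the remaining assertions.

**Step 1: partial derivatives agree.** Let $i,j,k$ be distinct and $v_iv_j\ne0$. Take $J=\{i,j\}$, columns $v_iv$ and $v_j(v+se_k)$, and $c=(1/v_i,-1/v_j)$. Then $Q=v_Jv_J^\top$ is admissible, and (7) gives
$$s(g'_k-g_k)\ge0\qquad\text{for }g\in\partial N_i(v),\ g'\in\partial N_j(v+se_k).$$
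Let $s\to0$ from both sides. It follows that if $\partial_kN_j(v)$ exists, then $\partial_kN_i(v)$ exists and equals it.

**Step 2: a three-point identity.** Fix $k$ and a triple $J$ not containing $k$, which is possible since $p\ge4$. Condition (7) does not involve the sweep order, so we may label the triple $\{1,2,3\}$. Take $v$ with $v_1v_2v_3\ne0$, and take $u\in\mathbb R^p$ with
$$u_3=0,\qquad u_1/v_1>0>u_2/v_2.\tag{8}$$
For $\tau>0$, put $s_j=\tau u_j/v_j$ and $z^j=v+s_ju$. Then $s_2<s_3=0<s_1$. Choose $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$ and $\alpha_1s_1+\alpha_2s_2=0$, and set $\alpha_3=-1$.

The columns $v_jz^j$ give $Q=v_Jv_J^\top+\tau u_Ju_J^\top$. This matrix has rank two and positive diagonal. The vector $c_j=\alpha_j/v_j$ spans its kernel, and $Vc=\sum_j\alpha_jz^j=0$.

Now replace one point $z^l$ by $z^l+se_k$. This leaves $Q$ unchanged and makes $Vc=\alpha_lse_k$. By (7),
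$$\alpha_ls\sum_{j\in J}\alpha_jg^j_k\ge0$$
for all $g^l\in\partial N_l(z^l+se_k)$ and $g^j\in\partial N_j(z^j)$, $j\ne l$.

Let $T_j=\{\alpha_jg_k:g\in\partial N_j(z^j)\}$, a compact interval of length $|T_j|$. Letting $s\to0$ from both sides and using (A1), we obtain
$$\max T_l+\sum_{j\ne l}\min T_j\ \ge\ 0\ \ge\ \min T_l+\sum_{j\ne l}\max T_j.$$
Thus $|T_l|\ge\sum_{j\ne l}|T_j|$ for each $l$. Summing over $l$ forces all three lengths to vanish. The displayed inequalities then say that the three values sum to zero. So the partial derivatives exist, and
$$\partial_kN_3(v)=\alpha_1\,\partial_kN_1(v+s_1u)+\alpha_2\,\partial_kN_2(v+s_2u).\tag{9}$$

**Step 3: piecewise linearity.** By Step 2 and (A1), $f=\partial_kN_3$ exists and is continuous on $\{v_1v_2v_3\ne0\}$. Fix a connected component $\mathcal C$ of this set. Condition (8) on $u$ is the same for every $v\in\mathcal C$. By Step 1 and (9), for each $v\in\mathcal C$ and all small $\tau$,
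$$f(v)=\alpha_1f(v+s_1u)+\alpha_2f(v+s_2u).$$

On a closed segment in $\mathcal C$ parallel to $u$, subtract from $f$ the affine function with the same endpoint values. The remainder obeys the same identity. If it had a positive maximum, its first maximizer along the segment would violate that identity. A negative minimum is excluded in the same way. Hence $f$ is affine on the segment.

Consider the convex slice $\mathcal C\cap\{|v_3|=1\}$. On it, $u^\top(\nabla^2f)u=0$ in the sense of distributions for all $u$ in an open subset of $\{u_3=0\}$. All second derivatives along the slice therefore vanish, and $f$ is affine there. Since $f(sv)=sf(v)$, the function $f$ is linear on $\mathcal C$.

**Step 4: the pieces coincide.** By Steps 1 and 3, each open orthant $\mathcal O$ has a matrix $\Lambda^{\mathcal O}$ such that
$$\partial_kN_j(v)=(\Lambda^{\mathcal O}v)_k\qquad(v\in\mathcal O,\ j\ne k).$$
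This matrix is symmetric, because its $(k,l)$ and $(l,k)$ entries are mixed derivatives of $N_j$ for any $j\notin\{k,l\}$.

Let $\mathcal O$ and $\mathcal O'$ differ only in the sign of coordinate $l$. They lie in the same component in Step 3 applied with $k=l$. Their matrices thus have the same row $l$, and by symmetry the same column $l$.

For $k\ne l$, choose $j\notin\{k,l\}$. The function $N_j$ is continuous across the relative interior of the common wall in $\{v_l=0\}$. Its increments along $e_k$ in this wall can therefore be computed from either side. Hence $(\Lambda^{\mathcal O}v)_k=(\Lambda^{\mathcal O'}v)_k$ on the wall, and the remaining entries agree.

So one symmetric matrix $\Lambda$ serves all orthants. By continuity, $N_j(v)-\frac12v^\top\Lambda v$ is constant on $\{v_j=1\}$. Since $R_j$ is minimized at zero, $\Lambda_{kj}=0$ for $k\ne j$. Convexity gives $\Lambda_{kk}\ge0$. This proves (1) with $\lambda_k=\Lambda_{kk}\ge0$.

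**Step 5: zero weights.** Suppose $\lambda_k=0$, and choose $l\ne k$. Take three rows that vanish outside columns $(k,l)$ and have entries
$$(1,?),\qquad(?,1),\qquad(0,1)$$
in those columns. Add the complete row $e_j^\top$ for every $j\notin\{k,l\}$.

Call the missing entries of the first two rows $u$ and $w$, and initialize both at $1$. The regressions have unique solutions and give
$$u\leftarrow1/w,\qquad w\leftarrow u/(u^2+1+\lambda_l).$$
Both entries stay positive. After the first sweep, $u_{t+1}=u_t+(1+\lambda_l)/u_t$. Thus $u_{t+1}^2\ge u_t^2+2$, and (b) fails. ∎

### D.2 Proof of Remark 4.3

Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Minimizing over an intercept replaces a residual vector by its image under $\Pi$. Lemma 3.1 therefore holds for $D(\Pi X)$, with $\Pi h$ in place of $h$. A vector $h$ that vanishes in at least one coordinate satisfies $\|\Pi h\|^2\ge\|h\|^2/n$. Applied to the updates and to the columns of $X^t-X^0$, this gives sufficient decrease and boundedness. The convergence argument in Appendix B.2 then applies.

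For the counterexamples, replace each row $x$ by the two rows $\pm x/\sqrt2$, with the same missing positions. Gram matrices are unchanged. All observed column means and all fitted intercepts are zero, so the original iteration is reproduced. ∎

## E Proof of Proposition 4.5

Take orthonormal $f_1,f_2,f_3\in\mathbb R^m$, and put $\kappa=m+2$ and $\kappa'=2\kappa-1$. On the complete rows, let the columns be
$$x_3=sf_3,\qquad x_2=sf_2+\kappa x_3,\qquad x_1=2x_2-x_3+f_1.$$
Add the row $(?,?,1)$. We will take $s$ large.

For either regression, let $G$ be the predictor Gram matrix, $\hat\beta$ the least-squares solution and $\rho$ its residual sum of squares. As $s\to\infty$, the matrix $G/s^2$ has a positive definite limit. For regression 1, $\hat\beta=(2,-1)$ and $\rho=1$. For regression 2, $\hat\beta\to(\frac12,\frac12)$ and $\rho\to\frac14$.

Up to a term independent of $\lambda$, criterion (5) equals
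$$\log\det(G^{-1}+\lambda^{-1}I)+m\log\big(\rho+\hat\beta^\top(G^{-1}+\lambda^{-1}I)^{-1}\hat\beta\big).$$
With $\tau^{-1}=s^{-2}+\lambda^{-1}$, this is $-2\log\tau+m\log(1+\tau)+O(1)$, uniformly in $\lambda$ and large $s$. Since $m>2$, the minimizing $\lambda$ stays in a compact subset of $(0,\infty)$.

On such sets the criterion converges uniformly to $-2\log\lambda+m\log(\rho+\lambda\|\hat\beta\|^2)$, with $\rho$ and $\hat\beta$ at their limits. The unique minimizer of this limit is $2\rho/((m-2)\|\hat\beta\|^2)$. Hence the two selected parameters satisfy
$$\lambda^{(1)}\to\frac{2}{5(m-2)},\qquad\lambda^{(2)}\to\frac1{m-2}.$$

Let $\beta_{jk}$ be the coefficient of column $k$ in regression $j$. The ridge solution is $\hat\beta-\lambda G^{-1}\hat\beta+O(s^{-4})$. The first rows of the two matrices $G^{-1}$ are $(1,-\kappa)/s^2$ and $(1,-\kappa')/(4s^2+1)$. The first least-squares coefficient of regression 2 is $2s^2/(4s^2+1)$. Therefore
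$$\beta_{12}=2-\frac{\lambda^{(1)}(2+\kappa)}{s^2}+o(s^{-2}),\qquad\beta_{21}=\frac12-\frac1{8s^2}+\frac{\lambda^{(2)}(\kappa-1)}{4s^2}+o(s^{-2}).$$
Their product is
$$\zeta=\beta_{12}\beta_{21}=1+\frac{m+4}{20(m-2)s^2}+o(s^{-2}),$$
which exceeds one for large $s$.

The second imputed entry satisfies $u_{t+1}=\zeta u_t+d$, where $d=\beta_{21}\beta_{13}+\beta_{23}$. It remains to check that $d\ne0$. The normal equations for predictor 3 are
$$s^2(\kappa'-\kappa\beta_{12}-\beta_{13})=\lambda^{(1)}\beta_{13},\qquad s^2(\kappa-\kappa'\beta_{21}-\beta_{23})=\lambda^{(2)}\beta_{23}.$$
Multiply the first by $\beta_{21}$ and add the second:
$$s^2\big(\kappa(1-\zeta)-d\big)=\lambda^{(1)}\beta_{21}\beta_{13}+\lambda^{(2)}\beta_{23}\to\frac{3}{10(m-2)}>0.$$
Thus $d<\kappa(1-\zeta)<0$ for large $s$, and $u_t$ diverges exponentially from $u_0=0$. ∎

## F Proof of Theorem 5.1

Write the current completion as $X=M+E+H$, with $H$ supported on the missing entries. Initially $|H_{ij}|\le\|M\|a_ib_j\le\epsilon_0a_ib_j$.

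Suppose that $|H_{ij}|\le\epsilon a_ib_j$ everywhere, that $\delta\le\epsilon/100$, and that $\lambda=\epsilon^2/100$. We show that updating a column halves this bound in that column. Since $\epsilon_t/2\le\epsilon_{t+1}$, induction over columns and sweeps then proves the theorem.

For unit vectors $x,y$, Cauchy–Schwarz over the missing positions gives
$$|x^\top Hy|\le\epsilon\Big(\sum_{\text{missing}}x_i^2b_j^2\Big)^{1/2}\Big(\sum_{\text{missing}}y_j^2a_i^2\Big)^{1/2}\le\epsilon\theta.$$
Thus $\Delta=E+H$ satisfies
$$\|\Delta\|\le0.06\,\epsilon,\qquad\|\Delta_{i\cdot}\|\le(\sqrt\theta+0.01)\,\epsilon a_i\le0.234\,\epsilon a_i.$$

Fix an incomplete column $j$, so that $b_j^2\le\theta$, and write $O=O_j$. Regard coefficient vectors as elements of $\mathbb R^p$ with $j$-th coordinate zero. For $v=e_j-\beta$,
$$X_Ov=M_Ov+E_Oe_j-\Delta_O\beta.\tag{10}$$

Consider the comparison vector
$$v^\circ=e_j-\beta^\circ=\frac{(I-WW^\top)e_j}{1-\|W_{j\cdot}\|^2}.$$
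It satisfies $Mv^\circ=0$ and $\|\beta^\circ\|\le b_j/\sqrt{1-\theta}\le1.026\,b_j$. By (10), $\|X_Ov^\circ\|\le1.026\cdot0.07\,\epsilon b_j$. The ridge solution therefore satisfies
$$\big(\|X_Ov\|^2+\lambda\|\beta\|^2\big)^{1/2}\le1.026\sqrt{0.07^2+0.1^2}\;\epsilon b_j\le0.126\,\epsilon b_j.$$
In particular, $\|\beta\|\le1.26\,b_j$. Applying (10) and Cauchy–Schwarz gives
$$\|M_Ov\|\le\big(0.126\sqrt{1+0.6^2}+0.01\big)\epsilon b_j\le0.157\,\epsilon b_j.$$

Since $Mv$ lies in the column space of $U$, we have $|(Mv)_i|\le a_i\|Mv\|$. The rows outside $O$ thus carry at most a fraction $\theta$ of $\|Mv\|^2$. Hence $\|Mv\|\le\|M_Ov\|/\sqrt{1-\theta}\le0.162\,\epsilon b_j$.

For $i\notin O$, the new error is $\Delta_{i\cdot}\beta-(Mv)_i$. Its absolute value is at most
$$(0.234\cdot1.26+0.162)\,\epsilon a_ib_j\le\tfrac12\,\epsilon a_ib_j.\qquad∎$$
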